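\documentclass[3p]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Global dynamics of trust in a hierarchical population with punishing investors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Investors can sustain trust by fining both untrustworthy trustees and fellow investors who do not punish. For the hierarchical $N$-player trust game built on this idea, the local stability of equilibria is known, but the existence of interior equilibria was left open and the attraction domains were studied only numerically. We determine the global replicator dynamics for every $N\ge3$, and we allow the two kinds of punishment to have different budgets. Every orbit converges, and at most two curves separate the attraction domains of the stable states. There are at most two interior equilibria, and we give exact conditions for each to exist. When the two budgets are raised in proportion, the attraction domain of the state of punishing investors and trustworthy trustees, once nonempty, grows strictly and never reaches a plateau. At fixed budgets, and in terms of the frequencies within each community, this domain expands with the fraction of investors over the whole range exactly when the budget against trustees is at least twice the temptation gain (we exclude budgets for which the domain is always empty). Below this threshold, an intermediate fraction of investors maximizes its relative area in all sufficiently large groups. Finally, if the budget against non-punishing investors is fixed and large, the best budget against trustees is finite.
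\end{abstract}

\end{frontmatter}

\section{Introduction}

Many economic exchanges require one party to move first and rely on the other to reciprocate. The trust game \cite{berg} isolates this situation, and Abbass {\it et al.} extended it to groups of $N$ players \cite{abbass}. In their model a few untrustworthy players are enough to drive investors to extinction. Fang and Chen later showed that reward and punishment allow investors to coexist with trustworthy trustees \cite{fang}.

In many applications the roles are fixed, and players learn only from others in the same role. Sun {\it et al.} studied such a hierarchical population, in which a fraction $\alpha$ of the players are investors \cite{sun}. Some investors spend a budget $\lambda$ on fining untrustworthy trustees, and the same budget on fining investors who do not punish. Their main result lists the boundary equilibria and their local stability in six parameter regions. They also showed that interior equilibria are unstable, but left their existence undecided. From numerical examples they concluded that the attraction domain of the trusting state is largest at an intermediate $\alpha$ when punishment is weak, increases with $\alpha$ when punishment is strong, and becomes constant for large $\lambda$. They proposed unequal budgets as a topic for further work.

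Related models with two communities have been analyzed since. Lim and Masuda considered fixed roles with institutional incentives, and found stable interior states as well as heteroclinic cycles \cite{lim}. Feng {\it et al.} studied punishment between two subsets in a public goods game, where the payoff differences are affine, and computed the separatrix numerically \cite{feng}. Guo {\it et al.} calibrated a finite hierarchical trust game to lending data \cite{guo}. These works treat different payoff functions, and to our knowledge the questions left by Ref.~\cite{sun} have remained open.

Here we replace the local classification of Ref.~\cite{sun} by a global one. It holds for all $N\ge3$, for any two positive budgets, and also on the borders between the parameter regions. We count the interior equilibria exactly and prove that every orbit converges. We then prove how the attraction domain of the trusting state depends on the parameters. The reported dependence on $\alpha$ holds in a precise form, with a sharp threshold at $\lambda=2rR_T$, where $rR_T$ is the gain per unit received from being untrustworthy. The reported plateau in $\lambda$ is only approximate: at a fixed ratio of the budgets, the domain keeps growing, and its area approaches a limit at the rate $1/\lambda$.

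Our starting point is that the replicator equations form a cooperative system. The order and convergence properties of such systems are classical \cite{hirsch1,hirsch2,smith}, and we include the short planar arguments that we use. One of our estimates adapts the logarithmic first integral of $2\times2$ replicator dynamics \cite{hs}. Hirota has recently used monotone functions and cooperative comparison systems to certify parts of attraction domains in bimatrix games \cite{hirota}. The main new ingredients are a concave function that counts the interior equilibria, and a change of time under which the flow is monotone in $\alpha$ for strong punishment.

Section~2 describes the model, Section~3 states the results, and Section~4 concludes. The proofs are in the appendices.

\section{Model}

We use the game of Ref.~\cite{sun} with two separate budgets. An infinite well-mixed population consists of investors, with fraction $\alpha\in(0,1)$, and trustees. Investors are punishing ($P$) or normal ($M$), and trustees are trustworthy ($T$) or untrustworthy ($U$). Groups of $N\ge3$ players are formed at random, and we write $n=N-1$. Each investor pays a stake $t_v$, which the trustees share equally. A $T$ player keeps $R_T$ times its share and returns the same amount. A $U$ player keeps $R_U=(1+r)R_T$ times its share and returns nothing. Here $R_T>1$ and $0<r<1$.

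Each $P$ player spends $\lambda t_v$ on fines divided among the $U$ players in the group, and $\mu t_v$ on fines divided among the $M$ players, where $\lambda,\mu>0$. A budget is spent only if a target is present, and all payoffs vanish in a group without trustees. Let $N_j$ count the $j$ players among the $n$ co-players of a focal individual. In a group containing a trustee, the payoffs in units of $t_v$ are
\begin{equation}\label{payoffs}
\begin{aligned}
\pi_P&=\frac{R_TN_T}{N_T+N_U}-1-\lambda\mathbf 1_{N_U>0}-\mu\mathbf 1_{N_M>0},&
\pi_M&=\frac{R_TN_T}{N_T+N_U}-1-\frac{\mu N_P}{N_M+1},\\
\pi_T&=\frac{R_T(N_P+N_M)}{N_T+N_U+1},&
\pi_U&=\frac{R_U(N_P+N_M)}{N_T+N_U+1}-\frac{\lambda N_P}{N_U+1}.
\end{aligned}
\end{equation}
The model of Ref.~\cite{sun} is the case $\mu=\lambda$.

Let $p$ be the frequency of $P$ among investors and $q$ the frequency of $T$ among trustees. The variables of Ref.~\cite{sun} are $x_i=\alpha p$ and $x_t=(1-\alpha)q$. If $f_j$ is the expected payoff of strategy $j$, the replicator equations read $\dot p=p(1-p)(f_P-f_M)$ and $\dot q=q(1-q)(f_T-f_U)$. We put
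\[
\theta=\frac{\mu}{\lambda},\qquad \rho=\frac{rR_T}{\lambda},\qquad \kappa=\frac{\alpha}{1-\alpha},\qquad z=\alpha+(1-\alpha)q,\qquad S_k(x)=\sum_{j=0}^{k-1}x^j,
\]
with $S_0=0$. Thus a small $\rho$ means strong punishment. Let $K$ be a binomial variable with parameters $n$ and $\alpha$, conditioned on $K<n$, and define
\begin{equation}\label{um}
u(p)=(2p-1)\,\E S_K(p),\qquad m(q)=\E S_{n-K}(q)=\frac{S_n(z)}{S_n(\alpha)}.
\end{equation}
After a constant rescaling of time (see Appendix~A), the dynamics on $[0,1]^2$ become
\begin{equation}\label{system}
\left\{
\begin{array}{ll}
\dot p=p(1-p)F,\qquad&F=\theta u(p)-(1-q)m(q),\\[2pt]
\dot q=q(1-q)G,&G=\kappa\,\bigl(p\,m(q)-\rho\bigr).
\end{array}\right.
\end{equation}
The corners $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ are called $M+U$, $P+U$, $M+T$ and $P+T$. The thresholds below involve
\[
u(1)=\frac{n(\alpha-\alpha^n)}{1-\alpha^n},\qquad m(1)=\frac{n}{S_n(\alpha)}\in(1,n).
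\]

\section{Results}

\subsection{Equilibria and global dynamics}

The interior equilibria are governed by a function of one variable. Let $\bar p\in(1/2,1]$ be the largest $p\le1$ with $\theta u(p)\le1$. For $1/2\le p\le\bar p$ set
\begin{equation}\label{Phi}
H(p)=1-\theta(1-\alpha^n)u(p),\qquad \Phi(p)=\frac{p}{S_n(\alpha)}\sum_{j=0}^{n-1}H(p)^{j/n}.
\end{equation}
Write $\rho_0=\Phi(1/2)=m(1)/2$, $\rho_1=\Phi(\bar p)$ and $\rho_{\max}=\max\Phi$.

\begin{theorem}\label{thm1}
Let $N\ge3$, $\alpha\in(0,1)$ and $\theta,\rho>0$.
\begin{enumerate}
\item[(i)] The boundary equilibria are the four corners, the point $(1/2,1)$, the point $(\bar p,0)$ if $\theta u(1)>1$, and one further point on the edge $p=1$ if $1<\rho<m(1)$.
\item[(ii)] The function $\Phi$ is strictly concave, and the interior equilibria correspond to the roots of $\Phi(p)=\rho$ in $(1/2,\bar p)$. They consist of one saddle if $\rho_0<\rho<\rho_{\max}$, one unstable node if $\rho_1<\rho<\rho_{\max}$, and one point with a zero and a positive eigenvalue if $\rho=\rho_{\max}>\max\{\rho_0,\rho_1\}$. There are no others. In particular, there are two exactly when $\max\{\rho_0,\rho_1\}<\rho<\rho_{\max}$.
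\item[(iii)] Let $\mu=\lambda$. For $N=3$ there is at most one interior equilibrium, and it is a saddle. For every $N\ge4$ and $1/n\le\alpha\le1-1/n$, there are two interior equilibria for a nonempty open interval of $\lambda$.
\end{enumerate}
\end{theorem}

There are therefore at most nine equilibria, and this number is attained with equal budgets. Take $N=4$ and $\alpha=1/2$. Then $u(1)=9/7$, $m(1)=12/7$, $\rho_0=6/7$ and $\rho_1=\bar p<1$. Also $H(4/5)=0.37>0.7^3$, so $\Phi(4/5)>0.8\cdot2.19/1.75>1$. All nine equilibria exist when $\rho$ is slightly larger than $1$.

Next we describe the fate of the orbits. By a \emph{sink} we mean an equilibrium with two negative eigenvalues.

\begin{theorem}\label{thm2}
Let $N\ge3$, $\alpha\in(0,1)$ and $\theta,\rho>0$. Every orbit of \eqref{system} converges to an equilibrium. The sinks are those listed in Table~\ref{table}, and all other equilibria are unstable. There are continuous nonincreasing functions $\sigma_-\le\sigma_+$ from $(0,1)$ to $(1/2,1]$ such that the orbit of an interior point $(p,q)$ converges to
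\[
M+U\ \text{ if }p<\sigma_-(q),\qquad P+U\ \text{ if }\sigma_-(q)<p<\sigma_+(q),\qquad P+T\ \text{ if }p>\sigma_+(q).
\]
Interior points on the two graphs converge to unstable equilibria. If $P+U$ is not a sink, then $\sigma_-=\sigma_+$. If $P+T$ is not a sink, then $\sigma_+=1$.
\end{theorem}

\begin{table}[h!]
\centering
\begin{tabular}{c|ccc}
 & $\rho\ge m(1)$ & $1<\rho<m(1)$ & $\rho\le1$\\ \hline
$\theta u(1)\le1$ & $M+U$ & $M+U$, $P+T$ & $M+U$, $P+T$\\
$\theta u(1)>1$ & $M+U$, $P+U$ & $M+U$, $P+U$, $P+T$ & $M+U$, $P+T$
\end{tabular}
\caption{The sinks of system \eqref{system}. For $\theta=1$, the interiors of the six regions are those of Ref.~\cite{sun}.}
\label{table}
\end{table}

Thus there are no periodic orbits or heteroclinic cycles. When $M+U$ is the only sink, it attracts the whole interior. For all parameters, an interior orbit can reach $P+T$ only if punishers start as a strict majority of the investors.

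\subsection{Effects of punishment and of the fraction of investors on the attraction domain}

Let $B$ be the set of interior points whose orbits converge to $P+T$. Its area
\[
V=\int_0^1\bigl(1-\sigma_+(q)\bigr)\,dq
\]
is the share of the state space that leads to trust. We first vary the budgets.

\begin{theorem}\label{thm3}
Let $N\ge3$. The area $V$ is a continuous function of $(\alpha,\theta,\rho)$. For each fixed $\alpha\in(0,1)$ the following hold.
\begin{enumerate}
\item[(i)] We have $V<1/2$, and $V>0$ exactly when $\rho<m(1)$. If $\rho<1/2$, then for every $\theta$
\[
V\ge\frac{\alpha(1-2\rho)}{2(1-2\alpha\rho)}.
\]
\item[(ii)] Where it is positive, $V$ is strictly increasing in $\mu$ at fixed $\lambda$, and strictly increasing in $\lambda$ at fixed $\mu/\lambda$.
\item[(iii)] At fixed $\mu/\lambda$, there are constants $C>0$ and $V_\infty\in[\alpha/2,1/2)$ such that $V=V_\infty-C/\lambda+o(1/\lambda)$ as $\lambda\to\infty$.
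\item[(iv)] At fixed $\mu$, we have $V\to\alpha/2$ as $\lambda\to\infty$. If $\mu$ is sufficiently large, $V$ attains a maximum larger than $\alpha/2$ at a finite $\lambda$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) apply to equal budgets. They show that the plateau seen in Ref.~\cite{sun} reflects diminishing returns, and that $V$ is not constant at any level of punishment at which it is positive. Part (iv) shows that the two budgets act differently. A larger $\mu$ never reduces $V$. A larger $\lambda$ alone can reduce it, because it also raises the cost of being a punisher.

We now vary $\alpha$ with $N$, $\theta$ and $\rho$ fixed, and compare the sets $B(\alpha)$ in the coordinates $(p,q)$. If $\rho\ge n$, they are all empty. We say that \emph{an intermediate fraction is optimal} if $V$ attains a maximum on $0<\alpha<1$ that exceeds its upper limits at both ends.

\begin{theorem}\label{thm4}
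Let $N\ge3$, $\theta>0$ and $0<\rho<n$. Then $V\to0$ as $\alpha\to0$, and the following hold.
\begin{enumerate}
\item[(i)] We have $B(\alpha)\subset B(\tilde\alpha)$ for all $\alpha<\tilde\alpha$ if and only if $\rho\le1/2$, that is, $\lambda\ge2rR_T$. In that case $V$ increases strictly with $\alpha$ and tends to $1/2$ as $\alpha\to1$.
\item[(ii)] An intermediate fraction is optimal in each of the following cases:
\begin{enumerate}
\item[(a)] $1\le\rho<n$;
\item[(b)] $1/2<\rho<1$ and $\theta(2\rho-1)S_{n-1}(\rho)>1/2$;
\item[(c)] $1/2<\rho<1$ and $N\ge N_0$, where $N_0$ depends only on $\rho$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The two examples in Fig.~9 of Ref.~\cite{sun} have $N=7$, with $\rho=15/14$ and $\rho=3/10$. They fall under (ii)(a) and (i), respectively. The threshold $\lambda=2rR_T$ does not appear in the local classification. By (i) it is exact for inclusion of the domains at every group size. By (ii)(c) it is also the smallest threshold above which the area increases with $\alpha$ for all group sizes, even for equal budgets. In particular, the condition $\lambda>rR_T$, which defines the strongest punishment regime in Ref.~\cite{sun}, does not ensure that more investors are better.

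\section{Conclusion}

We have determined the global dynamics of the hierarchical trust game with punishing investors, for all $N\ge3$ and any two positive budgets. All orbits converge, there are at most two interior equilibria, and at most two monotone curves separate the outcomes. Raising both budgets in proportion enlarges a nonempty domain of trust with diminishing returns, and the domain never fills half of the state space. A larger investor community enlarges it whenever $\lambda\ge2rR_T$. For weaker punishment, an intermediate fraction of investors is best in sufficiently large groups.

Some questions remain. We have not proved that the maximizers in Theorems~\ref{thm3}(iv) and~\ref{thm4}(ii) are unique. For $1/2<\rho<1$ and small groups not covered by Theorem~\ref{thm4}(ii)(b), the domains are not nested, but we have not decided whether their area is monotone in $\alpha$. It would also be useful to know which of these conclusions persist in finite or structured populations.

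\appendix

\section{The reduced system and its equilibria}

Let $w_k=\binom nk\alpha^k(1-\alpha)^{n-k}$ be the probability that $k$ co-players are investors. Given $k$, the variables $N_P$ and $N_U$ are independent and binomial, and
\[
\E\frac{N_P}{N_M+1}=pS_k(p),\quad \Pr(N_M>0)=(1-p)S_k(p),\quad \Pr(N_U>0)=1-q^{n-k},\quad \E\frac1{N_U+1}=\frac{S_{n-k+1}(q)}{n-k+1}.
\]
Since $w_k\,k/(n-k+1)=\kappa w_{k-1}$, Eq.~\eqref{payoffs} gives, in units of $t_v$,
\[
f_P-f_M=\sum_{k=0}^{n-1}w_k\bigl[\mu(2p-1)S_k(p)-\lambda(1-q^{n-k})\bigr],\qquad
f_T-f_U=\kappa\sum_{k=0}^{n-1}w_k\bigl[\lambda pS_{n-k}(q)-rR_T\bigr].
\]
Division by $\lambda(1-\alpha^n)$ yields \eqref{system}. The binomial theorem gives
\begin{equation}\label{hq}
(1-q)m(q)=1-\E q^{n-K}=\frac{1-z^n}{1-\alpha^n},
\end{equation}
and hence the second expression for $m$ in \eqref{um}.

For $k\ge1$ we have $(2p-1)S_k(p)=-1+p+\dots+p^{k-1}+2p^k$. Each of the values $0,\dots,n-1$ of $K$ has positive probability, and $n\ge2$. Therefore $u$ is convex on $[0,1]$, $u'>0$, $m'>0$ and $m(0)=1$. Together with \eqref{hq}, this shows that
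\begin{equation}\label{coop}
F_p,\ F_q,\ G_p,\ G_q>0\qquad\text{for }0<p\le1,\ 0\le q\le1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(i) On the four edges we have $F(p,1)=\theta u(p)$, $F(p,0)=\theta u(p)-1$, $G(0,q)=-\kappa\rho$ and $G(1,q)=\kappa(m(q)-\rho)$. The claim follows because $u$ and $m$ are strictly increasing and $u(1/2)=0$.

(ii) By \eqref{hq}, $F=0$ is equivalent to $z^n=H(p)$. This has a solution $q\in(0,1)$ exactly when $1/2<p<\bar p$, and along this curve $G=\kappa(\Phi(p)-\rho)$. On $[1/2,\bar p]$, the function $H$ is positive and concave, with $H'<0$. Hence $\Psi=\sum_{j<n}H^{j/n}$ is concave with $\Psi'<0$, and $(p\Psi)''=2\Psi'+p\Psi''<0$. So $\Phi$ is strictly concave.

By \eqref{coop}, the Jacobian at an interior equilibrium has positive entries. Its eigenvalues are thus real and distinct, and the larger one is positive. Its determinant has the sign of
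\[
F_pG_q-F_qG_p=-\kappa F_q\Phi'(p),
\]
where the identity comes from differentiating along $F=0$. A root with $\Phi'>0$ therefore gives a saddle, one with $\Phi'<0$ an unstable node, and one with $\Phi'=0$ a zero eigenvalue. By strict concavity, there is at most one root of each kind, and they exist exactly under the stated conditions.

(iii) Let $\theta=1$. With $z=H(p)^{1/n}$ we have
\begin{equation}\label{logder}
\frac{p\,\Phi'(p)}{\Phi(p)}=1-(1-\alpha^n)\,p\,u'(p)\,\frac{S_n'(z)}{nz^{n-1}S_n(z)}.
\end{equation}
If $n=2$, then $(1-\alpha^2)u=2\alpha(1-\alpha)(2p-1)$ and $\bar p=1$. At $p=1$ we have $z^2=1-2\alpha(1-\alpha)\ge1/2$, and \eqref{logder} equals $1-(1-z)/z>0$. So $\Phi'>0$ throughout.

Now let $n\ge3$. At $p=1/2$ we have $z=1$ and $u'=2\E S_K(1/2)<4$. The last fraction in \eqref{logder} is then $(n-1)/(2n)$, so $\Phi'(1/2)>0$. For $p>1/2$ we have $pu'\ge2p\,\E S_K(p)\ge2u$, which gives $(1-\alpha^n)pu'\ge2(1-z)S_n(z)$. Moreover $S_n'(z)>\binom n2z^{n-2}$. Consequently
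\[
\frac{p\,\Phi'(p)}{\Phi(p)}<1-\frac{(n-1)(1-z)}{z},
\]
and $\Phi'(\bar p)<0$ provided that $z\le1-1/n$ at $\bar p$. At that point $z^n=\max\{\alpha^n,\,1-n(\alpha-\alpha^n)\}$. For $1/n\le\alpha\le1-1/n$, the product $\alpha-\alpha^n=\alpha(1-\alpha)S_{n-1}(\alpha)$ is at least its value at $\alpha=1/n$. Hence $1-n(\alpha-\alpha^n)\le n^{1-n}\le(1-1/n)^n$, because $n\le(n-1)^n$. Thus $\Phi'(1/2)>0>\Phi'(\bar p)$, and $\rho_{\max}>\max\{\rho_0,\rho_1\}$.
\end{proof}

\section{Convergence and separation of orbits}

On $\Omega=(0,1)^2$ put $X=\logit p=\log(p/(1-p))$ and $Y=\logit q$, so that $\dot X=F$ and $\dot Y=G$. Points are ordered coordinatewise. We repeatedly use a consequence of the variation of constants formula. Suppose that
\begin{equation}\label{linear}
\dot\delta=A(t)\delta+e(t),\qquad \delta(0)\ge0,\qquad e(t)\ge0,
\end{equation}
where $A$ and $e$ are continuous and $A$ is a $2\times2$ matrix with positive entries. If $\delta(0)\ne0$ or $e(0)\ne0$, then both components of $\delta$ are positive and increasing for $t>0$.

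By \eqref{coop} and the mean value formula, the difference of two interior orbits in the coordinates $(X,Y)$ satisfies such an equation with $e=0$. In particular, the flow preserves the order.

\begin{lemma}\label{lem1}
Every orbit converges to an equilibrium. For orbits in $\Omega$ the following hold.
\begin{enumerate}
\item[(a)] If at some time $F,G\ge0$ and $(F,G)\ne0$, the limit is $(1,1)$. If $F,G\le0$ and $(F,G)\ne0$, the limit is $(0,0)$.
\item[(b)] The limit is never $(0,1)$, and it can be $(1,1)$ only if $\rho<m(1)$.
\item[(c)] If $p\le1/2$ at some time, the limit is $(0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Orbits on an edge are monotone. Along an interior orbit, the vector $(F,G)$ satisfies an equation of the form \eqref{linear} with $e=0$. Under the first hypothesis of (a), $F$ and $G$ become positive and increasing, so $X,Y\to\infty$. The second case follows by changing signs. If a nonconstant orbit never meets either hypothesis, then $FG<0$ at all times. Both coordinates are then monotone, and the orbit converges.

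For (b), note that $G<0$ near $(0,1)$, and that $G<0$ on all of $\Omega$ if $\rho\ge m(1)$. For (c), note that $F<0$ when $p\le1/2$ and $q<1$. So the limit has $p<1/2$, and Theorem~\ref{thm1} and (b) leave only $(0,0)$.
\end{proof}

\begin{lemma}\label{lem2}
If two distinct ordered points of $\Omega$ have the same limit, that limit is a sink.
\end{lemma}

\begin{proof}
Let $(p,q)\le(\tilde p,\tilde q)$ be the two orbits, and let $\delta=(\tilde X-X,\tilde Y-Y)$. Both components of $\delta$ are positive and increasing for $t>0$, so the common limit is a corner. The Jacobian at a corner is diagonal, with entries $(1-2p)F$ and $(1-2q)G$. Hence $(0,0)$ is a sink, and $(1,1)$ is a sink when $\rho<m(1)$. By Lemma~\ref{lem1}(b), it remains to treat the limit $(1,0)$.

In that case Lemma~\ref{lem1} gives $F>0>G$ and $p>1/2$ along both orbits. So $F(1,0)\ge0\ge G(1,0)$. Suppose that one of these is an equality. Let $0<c_1<c_2$ bound the derivatives in \eqref{coop} on $[1/2,1]\times[0,1]$, and put $s=1-p$. Then
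\begin{equation}\label{corner}
F\le F(1,0)+c_2q-c_1s,\qquad G\ge G(1,0)+c_1q-c_2s.
\end{equation}
If $F(1,0)=0$, then $\dot X\le c_2q$ and $X\to\infty$ imply $\int q\,dt=\infty$. This excludes exponential decay of $q$, so $G(1,0)=0$. Likewise, $G(1,0)=0$ implies $\int s\,dt=\infty$ and then $F(1,0)=0$. Hence both values vanish, and $\int q\,dt=\infty$.

Now \eqref{corner} and $F>0>G$ give $c_1/c_2\le q/s\le c_2/c_1$ on both orbits. Thus $X+Y$ is bounded on both, and so is $\delta_1+\delta_2$. On the other hand, $\liminf\tilde q/q>1$, because $\delta_2$ is positive and increasing. Therefore $\dot\delta_1\ge c_1(\tilde q-q)$ has an infinite integral, which is a contradiction. Both inequalities are therefore strict, and $(1,0)$ is a sink.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Convergence is contained in Lemma~\ref{lem1}. By \eqref{coop}, an equilibrium in the relative interior of an edge has a positive eigenvalue along that edge. Interior equilibria have one by Theorem~\ref{thm1}. The diagonal Jacobians at the corners now give Table~\ref{table}.

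There are finitely many equilibria. By Lemma~\ref{lem2}, each horizontal line in $\Omega$ therefore contains only finitely many points that do not converge to a sink. So points converging to sinks are dense, and every other equilibrium is unstable.

The attraction domain of $(0,0)$ in $\Omega$ is open, is closed under decreasing the coordinates, and contains all points with $p\le1/2$. It thus has the form $\{p<\sigma_-(q)\}$, with $\sigma_->1/2$ nonincreasing. By Lemma~\ref{lem1}(b), the set $B$ is empty unless $(1,1)$ is a sink. It is therefore open, and it is closed under increasing the coordinates. So $B=\{p>\sigma_+(q)\}$, with $\sigma_+\ge\sigma_-$ nonincreasing.

If $\sigma_-(q)<\sigma_+(q)$, all but finitely many points between these values converge to a third sink, which must be $(1,0)$. Any remaining point strictly between them lies between two such points, and has the same limit because the flow preserves the order. Finally, a boundary point of the attraction domain of a sink cannot converge to any sink. This gives the statement about the graphs. It also gives continuity, since a jump of $\sigma_\pm$ would produce a horizontal segment of such boundary points.
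\end{proof}

\section{Dependence on the punishment budgets}

We begin with a comparison principle. A tilde marks a second choice of parameters.

\begin{lemma}\label{lem3}
Suppose that $B\ne\emptyset$. Let $h$ be a smooth positive function on $[0,1]^2$. Assume that $h\tilde F\ge F$ and $h\tilde G\ge G$ at each point of $\Omega$ with $p>1/2$, and that at each such point one of the inequalities is strict. Then $B\subset\tilde B$ and $V<\tilde V$.
\end{lemma}

\begin{proof}
The set $\overline B\cap\Omega$ is invariant and lies in $p>1/2$. From one of its points, start an orbit $\gamma$ of the first system, and an orbit $\tilde\gamma$ of the second system multiplied by $h$. This multiplication only changes the time along orbits. While $\tilde\gamma$ stays in $p>1/2$, the difference in the coordinates $(X,Y)$ satisfies \eqref{linear}, with $e=(h\tilde F-F,\,h\tilde G-G)(\tilde\gamma)$. So $\tilde\gamma$ lies strictly above $\gamma$ in both coordinates, and hence it stays in $p>1/2$ for all $t>0$. It follows that $B\subset\tilde B$.

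Moreover, $\tilde\gamma(1)$ lies strictly above a point of $\overline B\cap\Omega$, so it belongs to $B\subset\tilde B$. Thus $\overline B\cap\Omega\subset\tilde B$. The open set $\tilde B$ therefore contains a point of the graph of $\sigma_+$, and with it an open set to the left of that graph.
\end{proof}

Let $D(a\|p)=a\log(a/p)+(1-a)\log((1-a)/(1-p))$, with $0\log0=0$. Then $\partial_pD(a\|p)=(p-a)/(p(1-p))$.

\begin{lemma}\label{lem4}
Let $\rho<1$ and $p_0=\max\{\rho,1/2\}$. Then $B$ contains every point of $\Omega$ with $p>p_0$ and
\[
L:=\kappa\bigl(D(\rho\|p)-D(\rho\|p_0)\bigr)+\log q>0.
\]
\end{lemma}

\begin{proof}
For $p\ge p_0$,
\[
\dot L=\kappa(p-\rho)F+(1-q)G=\kappa\bigl[\theta(p-\rho)u+\rho(1-q)(m-1)\bigr]\ge0.
\]
Since $\log q<0$, the orbit stays in $p\ge p_1$ for some $p_1>p_0$. There $G\ge\kappa(p_1-\rho)>0$, so $q\to1$. The only equilibrium with $q=1$ and $p>1/2$ is $(1,1)$.
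\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
At given parameters, almost every point converges to a sink. Each sink lies in a small corner square on which $F$ and $G$ have strict signs that drive orbits to the corner. These signs persist for nearby parameters, and so does entry into the square in finite time. Dominated convergence then shows that $V$ is continuous.

(i) The first two claims follow from Theorem~\ref{thm2}. Let $\rho<1/2$ and $\nu=\kappa(1-2\rho)$. For $p\ge1/2$ we have $\partial_pD(\rho\|p)\ge(1-2\rho)/(1-p)$. Lemma~\ref{lem4} therefore gives
\begin{equation}\label{sigmabound}
\tfrac12<\sigma_+(q)\le1-\tfrac12q^{1/\nu}.
\end{equation}
Integration yields $V\ge\nu/(2(\nu+1))$, which is the stated bound.

(ii) Raising $\theta$ strictly increases $F$ on $p>1/2$, and lowering $\rho$ strictly increases $G$. Apply Lemma~\ref{lem3} with $h=1$.

(iii) Fix $\theta$ and let $0<\rho\le1/4$. By \eqref{sigmabound}, the whole graph of $\sigma_+$ lies in $\Omega$. It is invariant, and $G>0$ on it. In the coordinates $(X,Y)$ it is therefore the graph of a nonincreasing solution $X=\Sigma_\rho(Y)>0$ of
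\[
\frac{dX}{dY}=Q_\rho(X,Y):=\frac{F}{\kappa(pm-\rho)},\qquad \Sigma_\rho(+\infty)=0.
\]
In particular, $F\le0$ on this graph. By Lemma~\ref{lem3}, $\Sigma_\rho$ decreases to a limit $\Sigma_0\ge0$ as $\rho\downarrow0$. Passing to the limit in the integral equation shows that $\Sigma_0'=Q_0(\Sigma_0,Y)$. We have $F\le0$ on the graph of $\Sigma_0$, but $F$ does not vanish identically there. Otherwise $\Sigma_0$ would be constant, contradicting $F_q>0$. Let $\sigma_0(q)$ be the corresponding value of $p$, and put $V_\infty=\int_0^1(1-\sigma_0)\,dq$. Then $V_\infty<1/2$, and $V_\infty\ge\alpha/2$ by (i).

The difference $\Delta=\Sigma_\rho-\Sigma_0$ satisfies $\Delta'=a_\rho\Delta-\rho b_\rho$. Here $a_\rho(Y)$ is the mean of $\partial_XQ_\rho$ over the segment from $\Sigma_0(Y)$ to $\Sigma_\rho(Y)$, and
\[
b_\rho(Y)=\frac{-F}{\kappa\,pm\,(pm-\rho)}\bigg|_{X=\Sigma_0(Y)}.
\]
On that segment $F\le0<G$, so $a_\rho\ge0$ by \eqref{coop}. Since $0\le-F\le(1-q)m$, we also have $0\le b_\rho\le8(1-q)/\kappa$. Using $\Delta(+\infty)=0$, we obtain
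\[
\frac{\Delta(Y)}{\rho}=\int_Y^\infty b_\rho(s)\exp\Bigl(-\int_Y^sa_\rho\Bigr)ds\le\frac8\kappa\log\frac1q.
\]
As $\rho\downarrow0$, the functions $a_\rho$ and $b_\rho$ converge locally uniformly, and $b_0$ is not identically zero. By dominated convergence, $\Delta/\rho$ tends to a continuous function $\Delta_0\ge0$ that is not identically zero. A second application, now in $q$, gives
\[
\frac{V_\infty-V}{\rho}\longrightarrow\int_0^1\sigma_0(1-\sigma_0)\,\Delta_0\,dq\in(0,\infty).
\]
Since $\rho=rR_T/\lambda$, this proves (iii).

(iv) Now $\theta\to0$ and $\rho\to0$. Part (i) gives $\liminf V\ge\alpha/2$. The limiting system is $\dot X=-(1-q)m$, $\dot Y=\kappa pm$, and it conserves $q(1-p)^{-\kappa}$. Take a point with $p>1/2$ and $q<(2(1-p))^\kappa$. While its orbit has $p\ge1/2$, $q$ stays bounded away from $1$. So the orbit reaches $p<1/2$ in finite time. The same is true for large $\lambda$, and then the point is not in $B$. The remaining points with $p>1/2$ have area $\kappa/(2(\kappa+1))=\alpha/2$. Hence $V\to\alpha/2$.

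At $\lambda=2rR_T$, each interior point with $p>1/2$ has $G>0$, and it has $F>0$ once $\mu$ is large. By Lemma~\ref{lem1}(a), $V\to1/2$ as $\mu\to\infty$ at this $\lambda$. So for large $\mu$, the continuous function $\lambda\mapsto V$ exceeds $\alpha/2$ somewhere, vanishes for small $\lambda$, and tends to $\alpha/2$. It therefore attains its maximum.
\end{proof}

\section{Dependence on the fraction of investors}

This appendix proves Theorem~\ref{thm4}. As $\alpha\to0$, the equations tend to $\dot X=-(1-q^n)$, $\dot Y=0$. Every interior orbit of this system enters $p<1/2$ in finite time. Lemma~\ref{lem1}(c) and dominated convergence give $V\to0$.

\subsection{Monotonicity for $\rho\le1/2$}

We divide the vector field by $m$:
\begin{equation}\label{divided}
\frac Fm=\frac{\theta u}{m}-(1-q),\qquad \frac Gm=\kappa(p-\rho)+\rho\,\kappa\Bigl(1-\frac1m\Bigr).
\end{equation}
Fix an interior point with $p>1/2$. Since $\Pr(K=k)$ is proportional to $\binom nk\kappa^k$, we have $\kappa\,\partial_\kappa\E\psi(K)=\operatorname{Cov}(K,\psi(K))$ for any function $\psi$. By \eqref{um}, $u>0$ is therefore nondecreasing in $\alpha$, and $m$ is nonincreasing. So $F/m$ is nondecreasing in $\alpha$.

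Next, factor $z-\alpha=(1-\alpha)q$ out of $S_n(z)-S_n(\alpha)$. This gives
\begin{equation}\label{identity}
\kappa\Bigl(1-\frac1m\Bigr)=q\sum_{j=1}^{n-1}\Bigl(\frac{\alpha}{z}\Bigr)^j\,\frac{z^j+\dots+z^{n-1}}{1+z+\dots+z^{n-1}}.
\end{equation}
Both $z$ and $\alpha/z=1/(1+q/\kappa)$ increase with $\alpha$. The last fraction increases with $z$, because $\sum_{k<j}z^{k-j}\big/\sum_{k=j}^{n-1}z^{k-j}$ decreases. So \eqref{identity} increases with $\alpha$. Since $p>1/2\ge\rho$, the quotient $G/m$ is strictly increasing in $\alpha$.

For $\alpha<\tilde\alpha$, Lemma~\ref{lem3} with $h=m/\tilde m$ now gives $B(\alpha)\subset B(\tilde\alpha)$ and $V(\alpha)<V(\tilde\alpha)$. By Lemma~\ref{lem4}, each interior point with $p>1/2$ lies in $B$ for large $\kappa$. Hence $V\to1/2$ as $\alpha\to1$.

\subsection{Failure of inclusion for $1/2<\rho<n$}

Put $\hat u(p)=(2p-1)S_{n-1}(p)$, and let $\hat p\in(1/2,1]$ be the largest $p\le1$ with $\theta\hat u(p)\le1$. For $p\ge1/2$ we have $u\le\hat u$. As $\alpha\to1$,
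\begin{equation}\label{expansion}
\Pr(K=n-2)=\frac{n-1}{2\kappa}+O(\kappa^{-2}),\qquad \Pr(K<n-2)=O(\kappa^{-2}).
\end{equation}
So $u=\hat u+O(1/\kappa)$ and $m=1+O(1/\kappa)$ uniformly.

We claim that an interior point with $p<\min\{\rho,\hat p\}$ converges to $(0,0)$ for all $\alpha$ close to $1$. Choose $p_1$ with $\max\{p,1/2\}<p_1<\min\{\rho,\hat p\}$, and $q_1>0$ with $\theta\hat u(p_1)<1-q_1$. For $\alpha$ close to $1$, the region to the left of $p_1$ has $F\le1$ and $G\le-d\kappa$, where $d>0$ is a constant. The orbit therefore reaches $q\le q_1$ in time $O(1/\kappa)$, before it can reach $p_1$. There $F\le F(p_1,q_1)<0$, and Lemma~\ref{lem1}(a) proves the claim. In particular,
\begin{equation}\label{upper}
\limsup_{\alpha\to1}V\le1-\min\{\rho,\hat p\}.
\end{equation}

Since $m(1)\to n$ as $\alpha\to0$, we can choose $\alpha$ with $m(1)>\rho$. Fix $p$ with $1/2<p<\min\{\rho,\hat p\}$. The point $(p,1)$ converges along its edge to the sink $(1,1)$, so $(p,q)\in B(\alpha)$ for some $q<1$. By the claim, $(p,q)\notin B(\tilde\alpha)$ for $\tilde\alpha$ close to $1$. This completes the proof of (i).

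\subsection{Optimality of an intermediate fraction}

The function $V$ is continuous and tends to $0$ as $\alpha\to0$. It thus suffices to find one $\alpha$ at which $V$ exceeds $\limsup_{\alpha\to1}V$. The following four cases cover (a), (b) and (c).

\medskip
Case (1): $1<\rho<n$, or $\rho=\hat p=1$. The upper limit is $0$, by Theorem~\ref{thm3}(i) if $\rho>1$ and by \eqref{upper} otherwise. Since $V>0$ for small $\alpha$, we are done.

\medskip
Case (2): $\hat p<\rho\le1$. Here $\theta\hat u(\hat p)=1$. By \eqref{expansion},
\[
u(p)=\hat u(p)-\frac{n-1}{2\kappa}(2p-1)p^{n-2}+O(\kappa^{-2}).
\]
Also $\hat u'(\hat p)\ge2S_{n-1}(\hat p)\ge2(n-1)\hat p^{\,n-2}$. Hence
\[
u\Bigl(\hat p+\frac1{4\kappa}\Bigr)-\hat u(\hat p)\ge\frac{(n-1)\hat p^{\,n-2}(1-\hat p)}{\kappa}+O(\kappa^{-2})>0
\]
for large $\kappa$. By \eqref{hq}, $F>0$ on the strip $p\ge\hat p+1/(4\kappa)$. An orbit that enters this strip cannot converge to $(0,0)$. Since $\rho\le1$, we have $\sigma_-=\sigma_+$, so such an orbit starts with $p\ge\sigma_+(q)$. In particular, $\kappa(\sigma_+-\hat p)\le1/4$.

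Put $p=\hat p+\xi/\kappa$ and $\tau=\kappa t$. As $\kappa\to\infty$, the equations converge locally uniformly to
\[
\frac{d\xi}{d\tau}=\hat p(1-\hat p)\,q,\qquad \frac{dq}{d\tau}=-(\rho-\hat p)\,q(1-q).
\]
Along the forward orbit of $(\xi,q)$ in this system, the total increase of $\xi$ is
\[
\frac{\hat p(1-\hat p)}{\rho-\hat p}\log\frac1{1-q}\ge\hat p\log\frac1{1-q}.
\]
If $\xi>1/4+\hat p\log(1-q)$, the limiting orbit enters $\xi>1/4$ in finite time. So does the true orbit for large $\kappa$. Thus $\limsup\kappa(\sigma_+(q)-\hat p)\le1/4+\hat p\log(1-q)$, and Fatou's lemma gives
\[
\liminf_{\alpha\to1}\kappa\bigl(V-(1-\hat p)\bigr)\ge\hat p-\tfrac14>0.
\]
So $V$ exceeds the bound \eqref{upper} for $\alpha$ close to $1$.

\medskip
Case (3): $1/2<\rho<1$ and $1/2<\theta\hat u(\rho)\le1$. Here $\rho\le\hat p$. Put $q^*=1-\theta\hat u(\rho)\in[0,1/2)$, $\varepsilon=\kappa^{-1/2}$, $p=\rho+\varepsilon\xi$ and $\tau=t/\varepsilon$. Since $m-1=O(\varepsilon^2)$, the equations converge locally uniformly to
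\[
\frac{d\xi}{d\tau}=\rho(1-\rho)(q-q^*),\qquad \frac{dq}{d\tau}=q(1-q)\,\xi.
\]
Define
\[
\eta(q)=\sgn(q-q^*)\sqrt{2\rho(1-\rho)D(q^*\|q)}.
\]
This is a smooth map with positive derivative from $(0,1)$ onto $\mathbb R$, or onto $(0,\infty)$ if $q^*=0$. With $\omega=q(1-q)\eta'(q)>0$, the limiting system becomes $d\xi/d\tau=\omega\eta$, $d\eta/d\tau=\omega\xi$. This is a linear saddle up to a change of time. An orbit starting with $\xi+\eta>0$ therefore reaches $\xi>0$, $\eta>0$ in finite time. (If $q^*=0$, it keeps $\eta>0$ throughout.) At such a point both velocities are positive. So for small $\varepsilon$, the true orbit reaches a point with $F,G>0$, and it lies in $B$ by Lemma~\ref{lem1}(a). Hence
\[
\limsup_{\varepsilon\to0}\frac{\sigma_+(q)-\rho}{\varepsilon}\le-\eta(q).
\]
Lemma~\ref{lem4} and Pinsker's inequality $D(\rho\|p)\ge2(p-\rho)^2$ give the integrable bound $(\sigma_+(q)-\rho)/\varepsilon\le\sqrt{\log(1/q)/2}$. By Fatou's lemma,
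\[
\liminf_{\alpha\to1}\frac{V-(1-\rho)}{\varepsilon}\ge\int_0^1\eta(q)\,dq.
\]
For fixed $q$, the function $D(a\|q)$ is strictly convex in $a$, with minimum $0$ at $a=q$. So $\sgn(q-a)\sqrt{D(a\|q)}$ is strictly decreasing in $a$. Its integral over $q$ vanishes at $a=1/2$ by symmetry, and is thus positive at $a=q^*<1/2$. Again $V$ exceeds the bound \eqref{upper} for $\alpha$ close to $1$.

\medskip
Case (4): $1/2<\rho<1$, $\theta\hat u(\rho)\le1/2$, and $N$ is large. The bound \eqref{upper} equals $1-\rho$. Take $\alpha=1-1/n$, so that $\kappa=n-1$. Then $\Pr(K=n-2)=\frac12\Pr(K=n-1)$. It follows that $\Pr(K\le n-2)\ge1/3$, and so $m(q)\ge1+q/3$. Consider the set
\[
W=\{(p,q)\in\Omega:\ p>1/2,\ p(1+q/3)>\rho\},
\]
whose area is larger than $1-\rho$. Start an orbit at $(p_0,q_0)\in W$, and choose $p_1\in(1/2,p_0)$ with $d:=p_1-\rho/(1+q_0/3)>0$. While $p\ge p_1$ and $q\ge q_0$, we have $G\ge\kappa dm$ and $F\ge-(1-q)m$. So $q$ increases, and $X+(\log q)/(\kappa d)$ is nondecreasing. Therefore
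\[
X\ge\logit p_0+\frac{\log q_0}{(n-1)d}>\logit p_1
\]
once $n$ exceeds a bound that does not involve $\theta$. The orbit then stays in $p>p_1$ and has $q\to1$, so it converges to $(1,1)$. By Fatou's lemma, for any sequence of ratios $\theta=\theta_n$, the lower limit of $V(1-1/n)$ is at least the area of $W$. Hence $V(1-1/n)>1-\rho$ for all $\theta$ and all $N\ge N_0(\rho)$. This completes the proof of Theorem~\ref{thm4}. \qed

\end{document}
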